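# One bounded space bin packing algorithm for every resource augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line bounded space bin packing where the on-line bins are $b\ge1$ times as large as the offline bins. Csirik and Woeginger determined the infimum $\rho(b)$ of the asymptotic competitive ratios in this model. Their algorithms approach it as the number of active bins grows. Epstein and Kleiman attained it with an algorithm that depends on $b$ and repacks its active bins.

We show that neither repacking nor knowledge of $b$ is needed. A single deterministic algorithm with 21 active bins has ratio exactly $\rho(b)$ for all $b\ge1$ simultaneously. The same algorithm is optimal among bounded space algorithms under every upper bound on the item sizes. We also study the set of values $b$ for which a deterministic algorithm without repacking can attain $\rho(b)$ with just two active bins. This set is nowhere dense and contains no rational number, yet it has measure at least $1-5/n$ in $[n,n+1)$ for every integer $n\ge12$.

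## 1 Introduction

**Problem definition.** In on-line bin packing, the items of a list $L$ arrive one by one, and each must be placed in a bin of capacity 1 before the next is revealed. We identify an item with its size, a number in $(0,1]$. The cost $A(L)$ of an algorithm $A$ is the number of bins it uses. A bin is *active* until the algorithm closes it, and closing is permanent. An algorithm uses *bounded space* if at most a constant number of bins are active at any time. *Repacking* means moving items between active bins. Unless stated otherwise, algorithms are deterministic and do not repack. The *gap* of a bin is its unused capacity.

**Resource augmentation and performance evaluation.** We scale sizes so that the on-line bins have capacity 1 and the offline bins have capacity $1/b$. For a list with items of size at most $1/b$, let $OPT_{1/b}(L)$ be the least number of offline bins that hold it. The *asymptotic competitive ratio*, or simply *ratio*, of $A$ is

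$$R_A^\infty(b)=\limsup_{q\to\infty}\ \sup\{A(L)/q : OPT_{1/b}(L)=q\}.$$

In the *parametric* problem all items have size at most $\alpha$, where $0<\alpha\le 1/b$, and we write $R_A^\infty(b,\alpha)$. With this scaling, $b$ describes the benchmark and need not be given to the algorithm. One can therefore ask whether a single algorithm is optimal against all benchmarks at once.

**Preliminaries.** Following [3], put $r_0=1/b$ and, for $i\ge1$,

$$m_i=\lfloor 1/r_{i-1}\rfloor,\qquad t_i=m_i+1,\qquad r_i=r_{i-1}-1/t_i .$$

These definitions give

$$\frac1{t_i}<r_{i-1}\le\frac1{m_i},\qquad r_i\le\frac1{m_it_i},\qquad m_{i+1}\ge m_it_i. \tag{1}$$

In particular $\sum_i 1/t_i=1/b$. Define

$$\rho(b)=\sum_{i\ge1}\frac1{m_i}=\frac1b+\sum_{i\ge1}\frac1{m_it_i}. \tag{2}$$

The following is the only result that we use without proof.

**Theorem 1** (Csirik and Woeginger [3])**.** *For every $b\ge1$, the infimum of $R_A^\infty(b)$ over all on-line bounded space algorithms $A$ is $\rho(b)$. The function $\rho$ is decreasing.*

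**Previous work.** For $b=1$, Lee and Lee [8] proved the lower bound $\rho(1)\approx1.69103$. Their Harmonic algorithms approach it as the number of active bins tends to infinity. Woeginger [10] obtained much faster convergence, and Csirik and Johnson [2] showed that a version of Best Fit has ratio $1.7$ with two active bins. Parametric results are surveyed in [1], and resource augmentation with unbounded space is treated in [5].

Galambos and Woeginger [6] attained $\rho(1)$ exactly by repacking three active bins. Epstein and Kleiman [4], whose paper is our starting point, attained $\rho(b)$ for each $b$, again by repacking three active bins. Their item classes and their rule for closing bins are built from the sequence $t_1,t_2,\dots$ of the given $b$.

**Our results and organization of the paper.** In Section 2 we define the algorithm UNIVERSAL HARMONIC (UH). It keeps 21 active bins, never moves an item, and performs a constant number of arithmetic operations per item. In Section 3 we prove that every list satisfies

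$$UH(L)\le\sum_{x\in L}\left(x+\frac1{\lfloor1/x\rfloor(\lfloor1/x\rfloor+1)}\right)+21 .$$

In Section 4 we deduce our main result, Theorem 7: for every $b$ and $\alpha$, no bounded space algorithm has a smaller ratio than UH, even if it knows $b$ and $\alpha$ and may repack. Thus a fixed number of active bins attains all these limiting bounds together. We do not claim that 21 is the least such number.

Section 5 concerns two active bins. A simple rule, also independent of $b$, attains $\rho(b)$ whenever $b\ge12$ satisfies an explicit arithmetic condition. The condition holds on a set of measure at least $1-5/n$ in $[n,n+1)$, for every integer $n\ge12$. In contrast, no algorithm with two active bins attains $\rho(b)$ when $b$ is rational, or lies in a certain open dense set.

Our upper bounds use weighting functions. Paying for the gap of one bin with the weight of items in a later bin is an idea from the analysis of First Fit and Best Fit [7, 2, 9]. The main new ingredient is a filter that decides which sizes currently need to be kept apart. It earns enough surplus weight to pay for each change in that decision.

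## 2 The algorithm UH

**Classification of the items.** The *class* of an item $x$ is $j=\lfloor1/x\rfloor$, so that $x\in(\frac1{j+1},\frac1j]$. Larger items have smaller classes.

**Definition of the weights.** Let $c_j=\frac1{j(j+1)}$. An item $x$ of class $j$ has *bonus* $u(x)=c_j$ and *weight* $W(x)=x+u(x)$. On the classes $m_1,m_2,\dots$ this agrees with the weight in [4], which generalizes that of [10]. We use the same formula on all classes. We also use the harmonic weight $h(x)=1/j\ge x$. These functions extend additively to lists.

**The routine POOL($k$).** This routine keeps one *current* bin and $k$ *reserve* bins. Initially the current bin is empty, and the reserve bins are dummies with gap 0 that incur no cost. An item $x$ is treated as follows.

(P1) If $x$ fits in a reserve bin, put it in any such bin.

(P2) Otherwise, if $x$ fits in the current bin, put it there.

(P3) Otherwise, close a bin of smallest gap among all $k+1$ bins. The other $k$ become the reserve bins. Put $x$ in a new current bin.

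Closing the fullest bin is the closing rule of [2].

**The algorithm.** UH runs one copy of POOL(10), called the *filter*, and five copies $S_0,\dots,S_4$ of POOL(1). It therefore has at most $11+5\cdot2=21$ active bins. An item $x$ of class $j$ is treated as follows.

(U1) If every reserve bin of the filter has gap in $[\frac1{j+5},x)$, give $x$ to $S_{j\bmod5}$. We say that $x$ is *diverted*.

(U2) Otherwise, give $x$ to the filter.

## 3 Proof of the weight bound

Consider an execution of (P3) in one copy of POOL. Let $x_1,\dots,x_{N-1}$ be the items of the current bin in order of arrival, and let $x_N$ be the item that caused the step. We call $X=(x_1,\dots,x_N)$ a *block*. Its *ends* are $x_1$ and $x_N$, and its other items are *interior*. Its total size exceeds 1, and its last item is the first item of the next block of that copy.

Let $g(X)$ be the gap of the bin closed in this step. For a function $f$ on sizes, write

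$$f[X]=\tfrac12f(x_1)+f(x_2)+\dots+f(x_{N-1})+\tfrac12f(x_N).$$

**Lemma 2.** *(i) For every $f\ge0$, the cost of POOL($k$) on a list $L$ is at most*

$$\sum_{x\in L}(x+f(x))+k+1-\sum_X\bigl(f[X]-g(X)\bigr),$$

*where $X$ ranges over the blocks.*

*(ii) Every block of POOL(1) satisfies $g(X)<\min\{1/N,x_1,\dots,x_N\}$.*

**Proof.** (i) The number of closed bins, excluding dummies, is their total load plus $\sum_Xg(X)$. At most $k+1$ bins remain active. Each item has total coefficient at most 1 in $\sum_Xf[X]$.

(ii) The items $x_2,\dots,x_N$ did not fit in the reserve bin, and gaps never increase. Except in the first block, where $g(X)=0$, the item $x_1$ fitted in neither of two bins, one of which then became the reserve bin. So all items of $X$ exceed $g(X)$. Finally,

$$g(X)\le1-(x_1+\dots+x_{N-1})<1-(N-1)g(X).\qquad\square$$

**Lemma 3.** *Let $j\ge1$. If all interior items of a block $X$ have class at most $j$, then*

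$$u[X]>(j-1)c_j=\frac1j-2c_j.$$

**Proof.** Let $x$ have class $i$. If $i\le j$, then $u(x)\ge x/(j+1)=c_j\,jx$. For arbitrary $i$ we have

$$j(j+1)-(i+1)(2j-i)=(j-i)(j-i-1)\ge0,$$

and hence $u(x)\ge c_j(2j/i-1)\ge c_j(2jx-1)$. Apply the first bound to the interior items and the second to the ends. This gives $u[X]\ge c_j\bigl(j\sum_sx_s-1\bigr)>(j-1)c_j$. $\square$

**Theorem 4.** *For every list $L$ of items in $(0,1]$, $UH(L)\le W(L)+21$.*

**Proof.** Call $u[X]-g(X)$ the *surplus* of a block $X$. By Lemma 2(i), it suffices to show that the total surplus of all six routines is nonnegative.

For $n\ge7$, let $\nu_n$ be the number of reserve bins of the filter with gap at least $1/n$. Initially $\nu_n=0$. It can increase only when the filter executes (P3), and then only by one. An *$n$-ascent* is a time interval that begins with $\nu_n=0$, ends with $\nu_n=10$, and has $0<\nu_n<10$ in between. Let $A_n$ be the number of $n$-ascents. Since $A_n\le|L|$, the sum

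$$\Gamma=4\sum_{n\ge7}A_nc_n$$

is finite. We show that the routines $S_0,\dots,S_4$ lose at most $\Gamma$, and that the filter gains at least $\Gamma$.

**Claim 1.** *The blocks of $S_0,\dots,S_4$ have total surplus at least $-\Gamma$.*

**Proof.** Let $X$ be such a block, and let $n$ be the largest class in it. By Lemma 2(ii), $g(X)<1/n$.

If all items of $X$ have class $n$, then $N\ge n+1$, and

$$u[X]=(N-1)c_n\ge\frac1{n+1}\ge\frac1N>g(X).$$

Otherwise call $X$ an *$n$-mixed* block. Its classes are congruent modulo 5, so $n\ge6$. If $n=6$, it contains an item of class 1, and $u[X]\ge\frac14>g(X)$. If $n\ge7$, its surplus is at least $-2c_n$ by Lemma 3. It remains to show that there are at most $2A_n$ blocks that are $n$-mixed.

When an item of class $n$ is diverted, all reserve gaps of the filter are below $1/n$, so $\nu_n=0$. When an item of class $i\le n-5$ is diverted, all these gaps are at least $\frac1{i+5}\ge\frac1n$, so $\nu_n=10$. Hence, during an $n$-mixed block, $\nu_n$ passes from 0 to 10 or from 10 to 0.

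All $n$-mixed blocks belong to $S_{n\bmod5}$, so their time intervals share at most endpoints. Upward and downward passages alternate, beginning with an upward one. Their total number is therefore at most $2A_n$. $\square$

For a block $X$ of the filter, let $j(X)$ be the largest class among $x_2,\dots,x_N$. We say that $X$ *covers* an integer $n\ge7$ if $n>j(X)$ and $g(X)<1/n$.

**Claim 2.** *Every $n\ge7$ is covered by at least $9A_n$ blocks of the filter.*

**Proof.** Fix an $n$-ascent. Its first step raises $\nu_n$ from 0 to 1, and so ends a block. For each $v=1,\dots,9$, a later step of the ascent raises $\nu_n$ from $v$ to $v+1$. Let $X$ be the block ended by that step.

The closed bin has gap below $1/n$, since otherwise $\nu_n$ would not increase. The items $x_2,\dots,x_N$ arrived after the first step of the ascent, when some reserve bin had gap at least $1/n$. They fitted in no reserve bin, so they all exceed $1/n$. Thus $j(X)<n$, and $X$ covers $n$. Different $n$-ascents give different blocks. $\square$

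**Claim 3.** *A block $X$ of the filter has surplus at least $\frac49\sum c_n$, where the sum is over the integers $n$ that it covers.*

**Proof.** Let $j=j(X)$. Some item among $x_2,\dots,x_N$ has class $j$. It fitted in no reserve bin and was not diverted, so on its arrival some reserve bin had gap below $\frac1{j+5}$. That bin was still available for closing when the block ended. Hence $g(X)<\frac1{j+5}$.

Put $\tau=(j-1)c_j$ if $j\ge2$, and $\tau=\frac14$ if $j=1$. Then $u[X]\ge\tau$. This follows from Lemma 3 in the first case, and from $u(x_N)=\frac12$ in the second. We show that every integer $\ell\ge j+5$ satisfies

$$\tau-\frac1\ell\ \ge\ \frac49\left(\frac1{\max\{7,j+1\}}-\frac1{\ell+1}\right). \tag{3}$$

Increasing $\ell$ by one adds $c_\ell$ to the left side and $\frac49c_{\ell+1}$ to the right side. So it suffices to take $\ell=j+5$.

$\diamond$ For $j=1,\dots,5$, the left side equals $\frac1{12},\frac1{42},\frac1{24},\frac7{180},\frac1{30}$, respectively. The right side is at most $\frac49(\frac17-\frac1{11})=\frac{16}{693}<\frac1{42}$.

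$\diamond$ For $j\ge6$, inequality (3) reads

$$\frac{3j-5}{j(j+1)(j+5)}\ge\frac{20}{9(j+1)(j+6)}.$$

This is equivalent to $7j^2+17j\ge270$, which holds.

If $g(X)>0$, apply (3) to the largest $\ell$ with $g(X)<1/\ell$. The block covers exactly the integers $n$ with $\max\{7,j+1\}\le n\le\ell$, and their values $c_n$ telescope to the bracket in (3). If $g(X)=0$, let $\ell\to\infty$. $\square$

By Claims 2 and 3, the filter has total surplus at least $\frac49\sum_{n\ge7}9A_nc_n=\Gamma$. Together with Claim 1, this proves Theorem 4. $\square$

## 4 The asymptotic competitive ratio of UH

For $b\ge1$ and $0<\alpha\le1/b$, a *pattern* is a finite multiset of sizes in $(0,\alpha]$ with sum at most $1/b$. Let $\rho(b,\alpha)$ be the supremum of $h(B)$ over all patterns $B$. It is finite because $h(x)\le2x$.

The next lemma is the standard lower bound argument of [8], in a form that allows repacking as in [6, 4].

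**Lemma 5.** *Fix a finite set of sizes and a bounded space algorithm, possibly with repacking. Suppose that a list with these sizes ends with a sublist $F$ sorted by size. Then at least $h(F)-O(1)$ bins contain only items of $F$.*

**Proof.** Split $F$ into batches of equal items. At the start of each batch, the active bins hold $O(1)$ items. A bin of the final packing that contains an item of a batch together with an item preceding that batch must contain one of these $O(1)$ items. So all but $O(1)$ items of $F$ lie in bins whose items all come from one batch. Each such bin has harmonic weight at most 1. $\square$

**Lemma 6.** *Every pattern $B$ satisfies $W(B)\le\rho(b,\alpha)$.*

**Proof.** Let $\varepsilon>0$ be sufficiently small. Split each $x\in B$, of class $j$, into two items of sizes $\frac1{j+1}+\varepsilon$ and $x-\frac1{j+1}-\varepsilon$. The result is again a pattern. The two parts of $x$ have total harmonic weight at least

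$$\frac1j+x-\frac1{j+1}-\varepsilon=W(x)-\varepsilon.$$

Now let $\varepsilon\to0$. $\square$

**Theorem 7.** *For every $b\ge1$, every $\alpha\in(0,1/b]$ and every list $L$ of items in $(0,\alpha]$,*

$$UH(L)\le\rho(b,\alpha)\,OPT_{1/b}(L)+21 .$$

*Every on-line bounded space algorithm $A$, even with repacking, has $R_A^\infty(b,\alpha)\ge\rho(b,\alpha)$. In particular, $R_{UH}^\infty(b)=\rho(b)$ for all $b\ge1$.*

**Proof.** Lemma 6 gives $W(L)\le\rho(b,\alpha)OPT_{1/b}(L)$, so the upper bound follows from Theorem 4.

For the lower bound, present $q$ copies of a pattern $B$, sorted by size. The offline cost is at most $q$. By Lemma 5, the on-line cost is at least $q\,h(B)-O(1)$.

Thus $\rho(b,1/b)$ is the least ratio of any bounded space algorithm, and UH attains it. By Theorem 1 it equals $\rho(b)$. $\square$

## 5 Algorithms with two active bins

**Values of $b$ for which two bins suffice.** We write $\{y\}$ for the fractional part of $y$.

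**Theorem 8.** *Suppose that $b\ge12$ and*

$$\{1/r_i\}\ge4/m_i\quad\text{for all }i\ge1. \tag{4}$$

*Then POOL(1) uses at most $\rho(b)\,OPT_{1/b}(L)+2$ bins on every list $L$ of items in $(0,1/b]$.*

**Proof.** When an index $i$ is fixed, we abbreviate

$$m=m_i,\quad t=t_i,\quad r=r_i,\quad c=\frac1{mt},\quad m'=m_{i+1},\quad t'=t_{i+1},\quad c'=\frac1{m't'}.$$

Note that $m\ge12$.

Let $\psi$ be the piecewise linear function on $(0,r_0]$ through the points $(r_{i-1},\frac1{m_it_i})$, $i\ge1$. On $[r_i,r_{i-1}]$ it equals $c'+a(x-r)$, with slope

$$a=a_i=t(c-c')=\frac1m-tc'.$$

By (1), $tc'\le tc^2\le c$. Therefore

$$\frac1t\le a\le\frac1m,\qquad a_{i+1}\le\frac1{m'}\le\frac a2,\qquad c'\le ar. \tag{5}$$

In particular, $\psi$ is increasing and convex.

Call $x$ an *upper item of level $i$* if $\frac2{3t}<x\le r_{i-1}$, and a *lower item of level $i$* if $r<x\le\frac2{3t}$. Define a new bonus by

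$$\beta(x)=\begin{cases}\min\{x,1/t\}/m&\text{for upper items of level }i,\\ \psi(x)&\text{for lower items of level }i.\end{cases}$$

By (5), $\psi(x)\le\beta(x)\le x/m$ on $(r_i,r_{i-1}]$. Put $\sigma_i=\sum_{j\ge i}\frac1{m_jt_j}$.

**Claim 4.** *Let $z\ge0$, and let $U$ be a finite multiset of sizes in $(0,r_{i-1}]$ with sum at most $r_{i-1}+z$. Then $\beta(U)\le\sigma_i+2z/m$.*

**Proof.** We use induction on $|U|$, for all $i$ and $z$ together. The empty multiset is trivial. In this proof, upper and lower items are those of level $i$.

A lower item has bonus $ax-(ar-c')\le ax$. An item $x\le r$ has bonus at most $x/m'\le ax$. So if $V\subseteq U$ has sum $s$, and contains a lower item but no upper item, then

$$\beta(V)\le c'+a(s-r). \tag{6}$$

$\diamond$ *$U$ has no upper item.* If it has a lower item, (6) gives $\beta(U)\le c+az$. Otherwise $\beta(U)\le(r_{i-1}+z)/m'\le c+z/m$.

$\diamond$ *$U$ has exactly one upper item $x$.* Write $\min\{x,1/t\}=1/t-y$, so that $\beta(x)=c-y/m$. The other items have sum at most $r+y+z$. If they include a lower item, their bonus is at most $c'+a(y+z)$ by (6). Otherwise it is at most $\sigma_{i+1}+2(y+z)/m'$ by induction. Both bounds are at most $\sigma_{i+1}+(y+z)/m$. Hence $\beta(U)\le\sigma_i+z/m$.

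$\diamond$ *$U$ has at least two upper items.* Then $r+z>\frac1{3t}\ge2r$, so $z>r$. Hence

$$\beta(U)\le\frac{1/t+r+z}m\le c+\frac{2z}m.\qquad\square$$

**Claim 5.** *Every block $X$ of POOL(1) satisfies $\beta[X]\ge g(X)$.*

**Proof.** Write $g=g(X)$. All items are at most $1/m_1$, so $N\ge t_1$. Choose $i$ with $t_i\le N\le m_{i+1}$. By Lemma 2(ii), $g<1/N\le1/t$, and all items of $X$ exceed $g$.

By convexity and (5), the following three lines lie below $\psi$, and hence below $\beta$, on $(0,r_0]$:

$$\lambda_1(x)=c'+a(x-r),\qquad\lambda_2(x)=2\lambda_1(x)-c,\qquad\lambda_3(x)=c'+\frac a2(x-r).$$

Here $\lambda_2$ supports $\psi$ at $r_{i-1}$, and $\lambda_3$ supports it at $r$. We distinguish three cases.

$\diamond$ $g>\frac2{3t}$. Each item of $X$ is an upper item of level $i$ or exceeds $r_{i-1}$. In both cases its bonus is at least $g/m$. So $\beta[X]\ge(N-1)g/m\ge g$.

$\diamond$ $g\le\frac2{3t}$ and $N\le3t$. Use $\lambda_1$ for the interior items and $\lambda_2$ for the ends. Since $Nr\le3/m$,

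$$\beta[X]\ge a(1-Nr)-c\ge\frac{1-4/m}t\ge\frac2{3t}\ge g.$$

$\diamond$ $3t\le N\le m'$. Use $\lambda_3$ for the interior items and $\lambda_1$ for the ends. Since $Nr\le1$,

$$\beta[X]\ge E(N),\qquad\text{where }E(N)=(N-1)c'+\frac{1-Nr}{2t}.$$

We show that $E(N)\ge1/N$. As $E$ is affine and $1/N$ is convex, it suffices to check $N=3t$ and $N=m'$. First, $E(3t)\ge\frac{1-3/m}{2t}\ge\frac1{3t}$. Next, (4) and (1) give

$$1-m'r=r\{1/r\}\ge\frac4{mt'}\ge4tc'.$$

Hence $E(m')\ge(m'+1)c'=1/m'$. $\square$

By Claim 5 and Lemma 2(i), the cost is at most $\sum_{x\in L}(x+\beta(x))+2$. By Claim 4 with $i=1$ and $z=0$, one offline bin contributes at most $1/b+\sigma_1$ to this sum. By (2), this equals $\rho(b)$. $\square$

**Lemma 9.** *For every integer $n\ge12$, the values $b\in[n,n+1)$ that violate (4) have Lebesgue measure at most $5/n$.*

**Proof.** Choose $r_0$ uniformly in $(\frac1{n+1},\frac1n]$. Given $m_1,\dots,m_i$, the number $r_i$ is uniform in $(0,\frac1{m_it_i}]$. This follows by induction, because that interval is a union of whole classes.

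Put $\varepsilon=4/m_i$, and condition also on $m_{i+1}=m'$. Then $\{1/r_i\}<\varepsilon$ has probability

$$\frac{\varepsilon(m'+1)}{m'+\varepsilon}\le\varepsilon(1+n^{-2}).$$

Since $m_i\ge n^i$, condition (4) fails with probability at most $4(1+n^{-2})/(n-1)$. Passing to Lebesgue measure in $b=1/r_0$ multiplies this by at most $(n+1)/n$. The result is below $5/n$ for $n\ge12$. $\square$

**Values of $b$ for which two bins do not suffice.** The next construction mixes items slightly above and slightly below a unit fraction, as in the lower bound for First Fit in [7].

**Theorem 10.** *For every rational $b\ge1$ there are $\varepsilon,\eta>0$ with the following property. For all $b'\in[b,b+\eta)$, every deterministic on-line algorithm $A$ with two active bins and no repacking has $R_A^\infty(b')\ge\rho(b')+\varepsilon$.*

**Proof.** We may assume that $A$ always has two active bins, and closes one only to open a new bin for the current item. Indeed, starting with two empty bins and postponing closings changes the cost by at most 2.

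*The items.* If $r_{i-1}=p/q$ in lowest terms, then $r_i=(pt_i-q)/(qt_i)$. This numerator is smaller than $p$ if $p>1$, and equals 1 if $p=1$. Hence $r_i=1/m_{i+1}$ for all large $i$. Fix such an index $J$ with $T:=t_{J-1}\ge45$. Put $t=t_J$, $m=m_J$ and $M=m_{J+1}$. By (1), $\sum_{j>J}1/m_j\le(M+1)/M^2$, so

$$\kappa:=\frac1{M-1}-\sum_{j>J}\frac1{m_j}>0.$$

For a small $\delta>0$, chosen last, we use the sizes

$$p^+=\frac1t+t\delta,\qquad p^-=\frac1t-\delta,\qquad z=\frac1T+\delta.$$

We call $p^+$ and $p^-$ *small*. They have *price* $1/m$, and $z$ has price $1/(T-1)$. The *surcharge* of an item is its price minus its size. For sufficiently small $\delta$, a bin holds at most $t$ small items, and their total surcharge is at most $2/t$.

*A round.* Call a bin *ready* if its gap lies in $[\frac1{2T},\frac1T)$. Call it *pure* if it was opened in the current round and contains only items $p^-$. The adversary repeatedly applies the first applicable rule below.

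(R1) End the round if, in this round, a bin with gap at least $\frac1{2T}$ has been closed or $\lceil1/\kappa\rceil$ items $p^-$ have been presented.

(R2) If both active bins are ready, present $z$. This forces a ready bin to be closed.

(R3) If an active bin is pure and ready, present $p^+$. Otherwise present $p^-$.

Small items are smaller than $\frac1{2T}$. So a bin filled with them becomes ready before its gap drops below $\frac1{2T}$.

During a run of consecutive items $p^+$, one pure ready bin stays active and unchanged until the last item of the run. A bin opened during the run ends the run as soon as it becomes ready or is closed. Thus a run has at most $2t+2$ items. It follows that a round has at most $\Lambda$ items, for a constant $\Lambda$ that depends on neither $\delta$ nor $A$.

A bin opened in a round receives at most $m$ small items in that round. Indeed, $t$ small items that include a $p^+$ have total size at least $1+\delta$. Also, a pure bin never gets past being ready, since no $p^-$ is presented while it is active, pure and ready.

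*The score of a round.* Define the score as the sum of the gaps of the bins closed in the round, minus the surcharges of the items presented, plus $\kappa$ for each item $p^-$.

Assign to each bin its gap if it is closed in the round, and 0 otherwise. From this, subtract the surcharges of the small items it receives in the round. For a bin both opened and closed in the round, the result is 1 minus its total price, which is nonnegative. There are at most four other bins, and each gets at least $-2/t$.

When the round ends, either some bin gets at least $\frac1{2T}-\frac2t$, or the terms $\kappa$ add up to at least 1. The item $z$ occurs at most once, with surcharge below $\frac1{T(T-1)}$. Since $t>T(T-1)$ and $T\ge45$, the score is at least

$$\frac1{2T}-\frac{10}t-\frac1{T(T-1)}\ge\frac1{4T}.$$

*Completing the input.* Put $\varepsilon=\frac1{8T\Lambda}$, and choose $\ell\ge J$ with $\sum_{j>\ell}1/m_j\le\varepsilon$. Let $\zeta=\delta/(2J)$. To each presented item $y$ we attach a multiset $F_y$ of further items.

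$\diamond$ For $y=p^+$, take the items $1/t_j+\zeta$ with $j\le\ell$ and $j\ne J$. For $y=z$, take those with $j\le\ell$ and $j\ne J-1$. In both cases, the price of $y$ plus $h(F_y)$ is at least $\rho(b)-\varepsilon$. The total size of $y$ and $F_y$ tends to $1/b-r_\ell$ as $\delta\to0$.

$\diamond$ For $y=p^-$, take the items $1/t_j+\zeta$ with $j<J$, and one item $1/M+\zeta$. The price of $y$ plus $h(F_y)$ is at least $\rho(b)+\kappa$. Since $r_J=1/M$, the total size of $y$ and $F_y$ is $1/b-\delta/2$.

Fix $\delta$ so small that the earlier requirements hold and all three totals are below $1/b$. Then choose $\eta>0$ so that they are also below $1/(b+\eta)$.

Play $R$ rounds, which present $Q\le\Lambda R$ items. Then present the items of all the multisets $F_y$, sorted by size. For $b'\in[b,b+\eta)$, the resulting list has $OPT_{1/b'}\le Q$.

The number of bins closed during the rounds is at least the total size presented in the rounds, plus the closed gaps, minus 2. Let $Q^-$ be the number of items $p^-$. By the definition of the score and Lemma 5, the cost of $A$ is at least

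$$\sum_y\bigl(\operatorname{price}(y)+h(F_y)\bigr)+\frac R{4T}-\kappa Q^--O(1)\ \ge\ (\rho(b)-\varepsilon)Q+\frac R{4T}-O(1).$$

This is at least $(\rho(b)+\varepsilon)Q-O(1)$. Let $R\to\infty$ and use $\rho(b')\le\rho(b)$. $\square$

Theorems 8 and 10 and Lemma 9 give our last result.

**Corollary 11.** *The set of $b\ge1$ for which some deterministic on-line algorithm with two active bins and no repacking has ratio $\rho(b)$ is nowhere dense and contains no rational number. For every integer $n\ge12$, it contains a subset of $[n,n+1)$ of measure at least $1-5/n$.*

## References

[1] E. G. Coffman, Jr., M. R. Garey, and D. S. Johnson. Approximation algorithms for bin packing: A survey. In D. Hochbaum, editor, *Approximation Algorithms for NP-Hard Problems*, chapter 2. PWS, 1997.

[2] J. Csirik and D. S. Johnson. Bounded space on-line bin packing: Best is better than first. *Algorithmica*, 31(2):115–138, 2001.

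[3] J. Csirik and G. J. Woeginger. Resource augmentation for online bounded space bin packing. *Journal of Algorithms*, 44(2):308–320, 2002.

[4] L. Epstein and E. Kleiman. Resource augmented semi-online bounded space bin packing. *Discrete Applied Mathematics*, 157:2785–2798, 2009.

[5] L. Epstein and R. van Stee. Online bin packing with resource augmentation. *Discrete Optimization*, 4:322–333, 2007.

[6] G. Galambos and G. J. Woeginger. Repacking helps in bounded space on-line bin-packing. *Computing*, 49:329–338, 1993.

[7] D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey, and R. L. Graham. Worst-case performance bounds for simple one-dimensional packing algorithms. *SIAM J. Comput.*, 3:299–325, 1974.

[8] C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. *J. ACM*, 32:562–572, 1985.

[9] J. Sgall. Online bin packing: Old algorithms and new results. In *Proc. 10th Conference on Computability in Europe (CiE)*, pages 362–372, 2014.

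[10] G. J. Woeginger. Improved space for bounded-space, on-line bin-packing. *SIAM J. Discrete Math.*, 6:575–581, 1993.
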